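# Sharp Gain Thresholds for Obstacle Avoidance by a Nonholonomic Robot Synchronized with a Harmonic Potential Field

Claude

*Autonomous unpublished manuscript*

*Abstract*: Masoud's synchronizing controller steers a planar nonholonomic robot using only the local value of a guidance field. The heading therefore lags on every turn, while a harmonic field with Neumann boundary conditions leaves no margin at the walls. This paper asks how large the ratio of the steering gain $K_2$ to the speed gain $K_1$ must be for a point robot, started in alignment with the field, to avoid collision. For disjoint smooth convex obstacles and an $L$-Lipschitz field that does not point into them, $K_2/K_1\ge(3+2\sqrt2)L$ is shown to suffice for the kinematic robot. The constant is optimal: the bound is the exact threshold for a disc in a uniform field, and for an ellipse with its major axis along the field. For a smooth nonconvex wall with two nondegenerate stagnation points, the flux of colliding upstream starts is computed to first order at high gain. It is determined by the signed area that the guidance vector sweeps along the wall. Explicit gains, not claimed optimal, are also given that keep the torque-driven robot clear of convex obstacles when it starts aligned and at rest.

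Keywords: Harmonic potential, Nonholonomic robots, Obstacle avoidance, Gain tuning

**List of symbols**

| | |
|---|---|
| $X,\ \theta,\ e$ | position, orientation and unit heading vector |
| $V,\ g$ | potential and guidance field ($g=-\nabla V$ in the harmonic case) |
| $q,\ \theta_g$ | magnitude and argument of $g$ |
| $\Delta$ | heading error $\theta_g-\theta$ |
| $k,\ \varepsilon$ | $K_2/K_1$ and $K_1/K_2$ |
| $\Omega,\ \Gamma$ | free space and a wall |
| $\kappa$ | wall curvature, positive where the obstacle is convex |
| $d,\ n$ | distance to an obstacle and its gradient |
| $F=\varphi+i\psi$ | complex potential, with $\varphi=-V$ |
| $P,\ Q$ | front and rear stagnation points |

## 1. Introduction

A harmonic potential field (HPF) planner fills the free space with collision-free trajectories. A wheeled robot benefits only if its controller preserves this property. In [1] Masoud suggested a servo-level controller for this purpose. It projects the guidance vector on the heading to obtain the speed, and turns at a rate proportional to the heading error. Laws of this type go back to De Luca and Oriolo [2].

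It is concluded in [1, Proposition-2] that an initially aligned robot reproduces the planner's path. However, equation (34) of [1] omits the rotation of the field along the motion, and the robot in fact drifts toward the outside of each turn. A high steering gain makes the drift small. This does not settle safety, because the trajectories of a Neumann planner pass arbitrarily close to the walls.

Existing guarantees use an additional ingredient. In [3] the derivative of the field is fed forward to cancel the lag. In [4] safety of a unicycle is obtained from a field that is normal to the walls. In [5] predictions of the unicycle's motion range are used to keep it safe. In [6] safety of a single integrator is transferred to a robot that tracks it exponentially. Without feedforward, the guarantee there concerns only an enlargement of the safe set, although simulations with a double integrator show no violation for small barrier rates.

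The closest analysis comes from aerosol mechanics. In [7] Taylor found that a droplet approaching a stagnation point head-on reaches the wall only above a critical inertia; [8] gives a recent account that includes ellipses. In [9] a first-order expansion in the inertia predicts a dust-free layer on a sphere. These works suggested the stagnation-point and drift calculations below. The kinematic robot has a different mechanism and a different threshold: it brakes safely when head-on, and collides when it turns too late.

This paper shows that the unmodified controller of [1] avoids convex obstacles at a finite gain, with neither feedforward nor a margin, and it finds the best constant. It then determines what replaces this guarantee at nonconvex walls.

## 2. Neumann HPF Planners: A Background

Let $V$ be harmonic in $\Omega$ with $\partial V/\partial n=0$ on the walls. A source and a target, if present, are small discs removed from $\Omega$, and motion stops at the target. "Smooth" means $C^\infty$. Identify the plane with $\mathbb C$, and let $\psi$ be a harmonic conjugate of $\varphi=-V$. Then $F=\varphi+i\psi$ is holomorphic and

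$$F'=qe^{-i\theta_g},\qquad \|Dg\|=|F''|. \tag{1}$$

A smooth closed wall $\Gamma$ is called *simple* if two conditions hold.

1. $F$ maps a one-sided neighborhood of $\Gamma$ conformally onto a rectangle $[\varphi_0,\varphi_1]\times[-h,h]$ minus an interior slit $[\varphi_P,\varphi_Q]\times\{0\}$, with $\Gamma$ corresponding to the slit. This neighborhood is called the *chart*.
2. $F$ is smooth up to $\Gamma$, and $F'$ vanishes there only at the points $P,Q$ corresponding to the ends of the slit. At these points $F''\ne0$.

The two arcs from $P$ to $Q$ are denoted by $\Gamma_\pm$, according to the sign of $\psi$ beside them. In coordinates centered at $P$, with the $y$-axis along the normal into $\Omega$,

$$g=\lambda(x,-y)+O(|X|^2),\qquad \lambda=|F''(P)|>0. \tag{2}$$

The basic example is an *isolated obstacle*: the region inside a smooth Jordan curve, in a field tending to $(U,0)$ at infinity, with $U>0$. Here $F$ is a positive multiple of $\zeta+1/\zeta$, where $\zeta$ maps $\Omega$ conformally onto $|\zeta|>1$. By the Kellogg–Warschawski theorem [10, Theorems 3.5 and 3.6], $\zeta$ extends smoothly to the wall with nonzero derivative. The wall is therefore simple, and the rectangle may be taken arbitrarily large.

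## 3. The Robot and the Synchronizing Controller

After inversion of the actuation stage, the differential drive and car-like robots of [1] have the same kinematic closed loop [1, (25)]. With time multiplied by $K_1$, it is

$$\dot X=q\cos\Delta\;e,\qquad \dot\theta=k\Delta . \tag{3}$$

In a harmonic field, (1) and (3) give

$$\dot\varphi=q^2\cos^2\Delta,\qquad \dot\psi=-q^2\sin\Delta\cos\Delta . \tag{4}$$

The dynamic closed loop [1, (54)], in the original time, is

$$\dot X=ve,\qquad \dot v=K_1(q-v)\cos\Delta-K_{D1}\eta_1v,\qquad \ddot\theta=K_2\Delta-K_{D2}\dot\theta, \tag{5}$$

where $\eta_1=1$, or $\eta_1=1-\cos\Delta$ for selective damping.

## 4. Problem Statement

The field is assumed locally Lipschitz on $\overline\Omega$ and is extended across the walls. A start is *aligned* if $q>0$ and $\Delta=0$. A robot *collides* if it enters the interior of an obstacle. This event does not depend on the extension, and it persists under small changes of the start.

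It is required to determine:

1. the gains for which no aligned start collides with a convex obstacle;
2. whether these gains are still needed when the robot starts far upstream;
3. which upstream starts collide with a nonconvex obstacle at high gain.

## 5. Performance Analysis

Sections 5.1–5.4 concern the kinematic robot (3).

### 5.1 The heading error

**Proposition-1:** If $q>0$ and $|\Delta|<\pi/2$ initially, both inequalities persist. If the start is aligned and $|\dot g|\le L|\dot X|$ along the motion, then $|\Delta|\le\Delta_*$, where $\Delta_*\in[0,\pi/2)$ solves $k\Delta_*=L\cos\Delta_*$. In particular, $|\Delta|\le\varepsilon L$.

**Proof:** On a compact time interval, $|\dot g|\le L|\dot X|$ holds for some $L$. Hence, almost everywhere,

$$|\dot q|\le Lq,\qquad |\dot\theta_g|\le L|\cos\Delta|,\qquad \dot\Delta=\dot\theta_g-k\Delta. \tag{6}$$

Thus $q$ cannot vanish, and $|\Delta|$ decreases whenever $\Delta_*<|\Delta|\le\pi/2$. ∎

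### 5.2 Convex obstacles

The next result does not require a harmonic field. Its first hypothesis is the usual barrier condition for a single integrator [6]. Its proof is an invariance argument with a barrier on the angle at which the robot approaches the wall.

**Proposition-2:** Let $O$ be a closed convex set, and let $a>0$, $b\ge0$. Assume that along the motion, while $d>0$,

$$g\cdot n\ge-ad,\qquad \dot q\le b|\dot X|\quad\text{a.e.} \tag{7}$$

Put $c=1+\sqrt{1+b/a}$ and $\mu=\arcsin\min(1,ad/q)$. Suppose that

$$k\ \ge\ ac^2=\big(\sqrt a+\sqrt{a+b}\,\big)^2 . \tag{8}$$

If initially $d>0$, $q>0$, $|\Delta|<\pi/2$ and $|\Delta|\le(c-1)\mu$, then

$$d(t)\ge d(0)e^{-act}. \tag{9}$$

In particular, a robot that starts aligned outside $O$ never touches it.

**Proof:** Work on an interval on which $d>0$. Note that $c\ge2$ and $b=ac(c-2)$.

*Angles.* Define $\alpha\in[-\pi/2,\pi/2]$ by $g\cdot n=-q\sin\alpha$. By (7), $\alpha\le\mu$. When $|\alpha|<\pi/2$, let $T$ be the unit vector normal to $n$ with $g\cdot T>0$, and write

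$$g/q=T\cos\alpha-n\sin\alpha,\qquad e=T\cos\beta-n\sin\beta,$$

where $\beta=\alpha+\delta$ and $|\delta|=|\Delta|$.

Write $X=\Pi+dn$, with $\Pi$ the nearest point of $O$. Both $\Pi$ and $n$ are locally Lipschitz. Convexity gives $(\Pi(t)-\Pi(s))\cdot(n(t)-n(s))\ge0$, so $\dot\Pi\cdot\dot n\ge0$. Since $\dot n$ is parallel to $T$, the two summands in

$$\dot X\cdot T=\dot\Pi\cdot T+d\,\dot n\cdot T$$

have a nonnegative product. Therefore $\dot n=\kappa_d(\dot X\cdot T)T$ with $0\le\kappa_d\le1/d$. Subtracting the rotation of the frame from that of the heading gives

$$\dot\beta=-k\delta-\kappa_d\,q\cos\delta\cos\beta\quad\text{a.e.} \tag{10}$$

*The barrier.* Let $J$ be the open set of times at which $|\alpha|<\pi/2$ and $\beta>c\mu$. We show that $J$ is empty. On $J$,

$$\pi/2>\delta\ge\beta-\mu>\mu>0,\qquad 0<\beta<\pi. \tag{11}$$

In particular $\sin\mu=ad/q$. Differentiating and using (7),

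$$-\dot\mu\cos\mu\le\cos\delta\,(a\sin\beta+b\sin\mu).$$

Since $\cos\delta\le\cos\mu$, it follows that

$$-\dot\mu\le a\sin\beta+b\mu. \tag{12}$$

The last term of (10), including its sign, is nonpositive if $\beta\le\pi/2$. If $\beta>\pi/2$, then $\delta>\pi/2-\mu$, so

$$\kappa_dq\cos\delta\le(q/d)\sin\mu=a.$$

In that case also $-\cos\beta\le\beta-\sin\beta$, because $\sin\beta-\cos\beta\le\sqrt2<\beta$. In both cases,

$$\dot\beta\le-ac^2(\beta-\mu)+ac(\beta-\sin\beta).$$

Combining this with (12), almost everywhere on $J$,

$$\frac{d}{dt}(\beta-c\mu)\le-ac^2(\beta-\mu)+ac\beta+bc\mu=-ac(c-1)(\beta-c\mu)<0. \tag{13}$$

The initial condition gives $0\notin J$. Suppose $t_0$ is the left end of a component of $J$. On $J$ we have $c\mu-\pi/2\le\alpha\le|\Delta|$. By continuity this holds at $t_0$, so $|\alpha(t_0)|<\pi/2$. Thus $\beta$ is continuous at $t_0$, and $\beta(t_0)=c\mu(t_0)$. This contradicts (13).

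*The distance.* If $ad\ge q$, then $\dot d\ge-q\ge-ad$. Suppose $ad<q$, so that $\alpha<\pi/2$. If $\alpha=-\pi/2$ or $\beta\le0$, then $\dot d\ge0$. Otherwise $0<\beta\le c\mu$ and $\beta<\pi$. Concavity of the sine gives

$$\sin\beta\le c\sin(\beta/c)\le c\sin\mu,$$

so $\dot d=-q\cos\delta\sin\beta\ge-acd$. This proves (9), which prevents $d$ from reaching zero. ∎

**Corollary-1:** Let the obstacles be disjoint smooth convex sets in the plane or inside a rectangular room. Let $g$ be $L$-Lipschitz on $\overline\Omega$, with $g\cdot n\ge0$ on the walls. If

$$\boxed{K_2/K_1\ \ge\ (3+2\sqrt2)\,L}\tag{14}$$

then no robot that starts aligned in $\Omega$ touches a wall.

**Proof:** Treat each side of the room as a half-plane obstacle. For each obstacle, $g(X)\cdot n\ge g(\Pi)\cdot n-Ld\ge-Ld$. Apply Proposition-2 with $a=b=L$. ∎

Neither the gain condition nor convexity can be relaxed in general.

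**Proposition-3:**

(a) For any $a>0$, $b\ge0$ and $k>0$ violating (8), some Lipschitz field outside a half-plane satisfies (7) and has colliding aligned starts.

(b) If $g$ is tangent to a smooth wall that has a point with $\kappa<0$ and $q>0$, then some aligned starts in $\Omega$ collide, whatever the gain.

**Proof:** (a) Let $O=\{y\le0\}$ and $q=\max(1+bx,0)$. Let $g_2$ be $-ay$ clipped to $[-q/2,q/2]$, and put $g_1=\sqrt{q^2-g_2^2}$. Then (7) holds.

The aligned trajectory from the origin runs along the wall with $q=e^{bt}$. Linearization about it gives $\dot y=q\theta$ and $\dot\theta=-k(ay/q+\theta)$, hence

$$\ddot y+(k-b)\dot y+aky=0.$$

For an aligned perturbation, $\nu=-\dot y/y$ satisfies

$$\nu(0)=a,\qquad \dot\nu=\nu^2-(k-b)\nu+ak.$$

Failure of (8) implies $k\le b$ or $(k-b)^2<4ak$. Either way the quadratic is positive for $\nu\ge0$. So $\nu$ blows up and $y$ has a simple zero. By smooth dependence, aligned starts at $(0,y_0)$ collide for small $y_0>0$.

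(b) A robot aligned at that wall point has $\dot\theta=0$. Its path is tangent to the wall with zero initial curvature, so it enters the obstacle. Nearby aligned starts do the same. ∎

### 5.3 The stagnation point

The starts in Proposition-3 lie next to the wall. The following result applies to robots arriving from a distance.

**Proposition-4:** Let (2) hold at a point $P$ of a smooth wall, and let $k<(3+2\sqrt2)\lambda$. For every $R>0$ there is $r_0>0$ with the following property. No collision-free trajectory segment with $|\Delta|<\pi/2$ begins and ends at distance at least $R$ from $P$ while passing within $r_0$ of $P$.

**Proof:** Rescale time so that $\lambda=1$. Decrease $R$ so that $q\le2|X|$ for $|X|\le R$. Suppose there are such segments $X_j$ whose least distances $r_j\to0$ from $P$ are attained at $t=0$.

Since $|\dot X_j|\le2|X_j|$ in this disc, the time intervals exhaust $\mathbb R$. On each bounded interval, $1\le|X_j|/r_j\le e^{2|t|}$ for large $j$. By the Arzelà–Ascoli theorem, a subsequence of $(X_j/r_j,\theta_j)$ converges to a solution of (3) in the field $(x,-y)$. This solution exists for all real $t$ and satisfies $y\ge0$, $|X|\ge1$ and $|\Delta|\le\pi/2$.

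Write its position as $r(\cos\alpha,\sin\alpha)$ and its orientation as $-\beta$. Then $\Delta=\beta-\alpha$ and

$$\dot\alpha=-\tfrac12(\sin2\alpha+\sin2\beta),\qquad \dot\beta=k(\alpha-\beta), \tag{15}$$

$$\dot r=r\cos(\beta-\alpha)\cos(\alpha+\beta). \tag{16}$$

The whole orbit of (15) lies in the parallelogram

$$D=\{0\le\alpha\le\pi,\ |\beta-\alpha|\le\pi/2\}.$$

There are three equilibria in $D$. The boundary points $(0,0)$ and $(\pi,\pi)$ are sinks, with trace $-1-k$ and determinant $2k$. The point $S=(\pi/2,\pi/2)$ is a saddle, with determinant $-2k$.

*Both unstable branches of $S$ leave $D$.* The positive eigenvalue $p$ has eigenvector $(k+p,k)$, so one branch enters the triangle $0<\alpha<\beta<\pi/2$. There both coordinates decrease. The branch cannot exit through the diagonal, where $\dot\beta-\dot\alpha=\sin2\alpha>0$.

If it remained in the triangle, it would tend to the origin. The ratio $\nu=\beta/\alpha>1$ would then satisfy

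$$\dot\nu=-k(\nu-1)+(1+o(1))\,\nu(\nu+1).$$

But

$$\nu(\nu+1)-(3+2\sqrt2)(\nu-1)=(\nu-1-\sqrt2)^2\ge0.$$

Since $k<3+2\sqrt2$, eventually $\dot\nu$ exceeds a positive multiple of $\nu^2$. Thus $\nu$ blows up in finite time, a contradiction. The branch therefore reaches $\alpha=0$ with $0<\beta<\pi/2$, and leaves $D$ because $\dot\alpha<0$ there. The symmetry $(\alpha,\beta)\mapsto(\pi-\alpha,\pi-\beta)$ handles the other branch.

*The orbit is an equilibrium.* A periodic orbit must enclose total index $+1$, while the only interior equilibrium has index $-1$. So $D$ contains none. By the Poincaré–Bendixson theorem, the backward limit set of our orbit contains an equilibrium.

If that equilibrium is a sink, stability forces the orbit to be the sink. Suppose it is $S$. A compact limit set containing a hyperbolic saddle and another point contains an unstable branch of the saddle (the Butler–McGehee lemma). This is impossible in $D$, so the limit set is $\{S\}$. The orbit is not an unstable branch, and hence equals $S$.

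At each equilibrium, (16) reads $\dot r=\pm r$. This contradicts $r\ge1$ on $\mathbb R$. ∎

**Proposition-5:** Consider an isolated obstacle, with $\lambda=|F''(P)|$ and $L=\max_\Gamma|F''|$.

(a) If $k<(3+2\sqrt2)\lambda$, every upstream level curve $\Sigma=\{\varphi=\varphi_0\}$, $\varphi_0<\varphi_P$, contains an open arc of colliding aligned starts.

(b) If the obstacle is convex and $k\ge(3+2\sqrt2)L$, no aligned start in $\Omega$ leads to contact.

**Proof:** Since $F''$ vanishes at infinity, $|F''|\le L$ throughout $\Omega$. For a convex obstacle, the segment from $X$ to $\Pi$ lies in $\overline\Omega$. Thus (7) holds with $a=b=L$, proving (b).

For (a), suppose no aligned start on $\Sigma$ collides. Fix $\varphi_m\in(\varphi_P,\varphi_Q)$. By (4) and Proposition-1,

$$\dot\varphi\ge q^2\cos^2\Delta_*,\qquad |d\psi/d\varphi|\le\tan\Delta_*. \tag{17}$$

If a trajectory never reaches the level $\varphi_m$, then $(\varphi,\psi)$ converges, and so does $X$. The limit has $q=0$ and must be $P$.

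Every other trajectory crosses that level transversally, on one of two disjoint closed rays, one on each side of the obstacle. This defines disjoint open subsets $\Sigma_\pm$ of $\Sigma$. Both are nonempty, by (17) applied to starts with large $\pm\psi$.

Since $\Sigma$ is connected, $\Sigma_+$ has a boundary point belonging to neither set. Its trajectory tends to $P$. Nearby starts in $\Sigma_+$ therefore pass arbitrarily close to $P$ before reaching the level $\varphi_m$. This contradicts Proposition-4. Hence some start collides, and so do its neighbors. ∎

### 5.4 Nonconvex obstacles

A robot coming from upstream drifts away from the wall along convex portions and toward it along concave portions. To measure the balance on a simple wall, let $\ell$ be arc length from $P$ along $\Gamma_\pm$, and define

$$A_\pm(\ell)=\int_0^\ell q^2\kappa\,d\ell',\qquad M_\pm=\max_{\Gamma_\pm}(-A_\pm)\ge0. \tag{18}$$

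Since $q^2d\theta_g=g_1dg_2-g_2dg_1$, the quantity $\mp A_\pm/2$ is the signed area swept by $g$. Starts are taken on the upstream arc $\Sigma=\{\varphi=\varphi_0,\ |\psi|\le h/2\}$ of the chart. The *flux* of a subset of $\Sigma$ is its measure in the coordinate $\psi$.

**Proposition-6:** Let $\Gamma$ be a simple wall.

(a) As $\varepsilon=K_1/K_2\to0$, the aligned starts on $\Sigma$ that collide with $\Gamma$ have flux

$$\varepsilon(M_++M_-)+o(\varepsilon). \tag{19}$$

(b) If $\kappa(P)>0$ and $A_\pm>0$ on $\Gamma_\pm\setminus\{P\}$, including at $Q$, then for all sufficiently small $\varepsilon$ none of these starts leads to contact with $\Gamma$.

**Proof:** Let $L$ bound $|F''|$ on the chart. There $|\Delta|\le\varepsilon L$. By (17), for small $\varepsilon$ the robot cannot leave through $|\psi|=h$. Unless it collides or tends to $P$ or $Q$, it passes the level $\varphi_Q$ and never returns to $\Gamma$.

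*The drift.* Put $w=-\operatorname{Im}(F''e^{2i\theta_g})$, the turning rate of the planner's trajectories. It satisfies $|w|\le L$ and is continuous up to the wall except at $P,Q$. On $\Gamma_\pm$ it equals $\mp q\kappa$. Along the robot's motion, (1) gives

$$\dot\theta_g=-\cos\Delta\,\operatorname{Im}\big(F''e^{i(2\theta_g-\Delta)}\big)=w+O(\varepsilon).$$

Set $H=\psi-\varepsilon q^2\Delta$. By (4) and (6),

$$\dot H=q^2(\Delta-\sin\Delta\cos\Delta)-2\varepsilon q\dot q\Delta-\varepsilon q^2\dot\theta_g=-\varepsilon q^2w+O(\varepsilon^2q^2).$$

The factor $q^2$ in the error permits division by $\dot\varphi=q^2\cos^2\Delta$, however close the robot comes to a stagnation point. Since $H-\psi=O(\varepsilon^2)$,

$$\psi(\varphi)=\psi_0-\varepsilon\int_{\varphi_0}^{\varphi}w(X(\varphi'))\,d\varphi'+O(\varepsilon^2), \tag{20}$$

uniformly up to any collision.

With $C=1+L(\varphi_1-\varphi_0)$, only starts with $|\psi_0|\le C\varepsilon$ can reach the wall when $\varepsilon$ is small. These satisfy $|\psi|\le2C\varepsilon$ throughout the chart. For $\varphi_P<\varphi<\varphi_Q$, the robot stays on one side $\sigma\in\{+,-\}$ until it collides, so $\sigma\psi\ge0$.

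Replace the integrand of (20) by its value at $\psi=0$, taken on side $\sigma$ along the slit. This changes the integral by $o(1)$, uniformly in these starts. Indeed, $w$ is bounded, and it is uniformly continuous on each half of the chart outside arbitrarily short $\varphi$-intervals about $\varphi_P$ and $\varphi_Q$. Define

$$u=\psi_0/\varepsilon-\int_{\varphi_0}^{\varphi_P}w|_{\psi=0}\,d\varphi.$$

Using $d\varphi=q\,d\ell$ on the wall, and regarding $A_\sigma$ as a function of $\varphi$, we obtain

$$\sigma\psi(\varphi)/\varepsilon=\sigma u+A_\sigma(\varphi)+o(1) \tag{21}$$

on the part of $[\varphi_P,\varphi_Q]$ traversed before collision. Also $\psi/\varepsilon$ has the limit $u+o(1)$ as $\varphi\uparrow\varphi_P$.

*Part (a).* Fix $\gamma>0$ and take $\varepsilon$ small. If $|u|>\gamma$, the robot misses $P$ and passes on the side $\sigma=\operatorname{sign}u$. If in addition $|u|<M_\sigma-\gamma$, it must collide, since otherwise (21) would make $\sigma\psi$ negative. If $|u|>M_\sigma+\gamma$, then (21) excludes contact.

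The colliding values of $u$ thus differ from the interval $(-M_-,M_+)$ by a set of measure at most $6\gamma$. This proves (19).

*Part (b).* The error in (21) is too large near $P$, where Proposition-2 is used instead. Since $\kappa(P)>0$, the intersection $O'$ of the obstacle with a small closed disc about $P$ is convex. For free points in the concentric disc $B$ of one third the radius, the nearest point of $O'$ lies on $\Gamma$, inside the larger disc. So (7) holds in $B$ with $a=b=L$.

Choose $\xi>0$ so that the part $|\varphi-\varphi_P|\le\xi$, $|\psi|\le\xi$ of the chart lies in $B$. At $\varphi=\varphi_P-\xi$, the quantity $\mu$ has a positive lower bound independent of $\varepsilon$, while $|\Delta|\le\varepsilon L$. For small $\varepsilon$, Proposition-2 therefore excludes contact up to $\varphi=\varphi_P+\xi$.

Beyond this level, (21) gives

$$\sigma\psi(\varphi)=\sigma\psi(\varphi_P)+\varepsilon\big(A_\sigma(\varphi)+o(1)\big)>0,$$

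because $\sigma\psi(\varphi_P)\ge0$ and $A_\sigma$ has a positive minimum on $[\varphi_P+\xi,\varphi_Q]$. ∎

### 5.5 The dynamic robot

**Proposition-7:** Let $O$ be closed and convex, and let $L>0$. Assume $g\cdot n\ge-Ld$ and $|\dot g|\le L|\dot X|$ along the motion of (5), as holds in the setting of Corollary-1. Choose

$$K_1\ge5L,\qquad K_{D1}\ge0,\qquad K_2=p_1p_2,\qquad K_{D2}=p_1+p_2,$$

with $p_1,p_2\ge25L$. If the robot starts outside $O$, aligned and at rest, then $d(t)\ge d(0)e^{-6Lt}$ for either choice of $\eta_1$.

**Proof:** Put $\rho=v/q$ and $\chi=\theta+\dot\theta/p_1$. Then

$$\dot\theta=p_1(\chi-\theta),\qquad \dot\chi=p_2(\theta_g-\chi),$$

$$\dot\rho=K_1(1-\rho)\cos\Delta-K_{D1}\eta_1\rho-\rho\dot q/q.$$

While $|\Delta|\le1/2$, the last expression is positive near $\rho=0$. It is negative near $\rho=2$, since $|\dot q/q|\le L|\rho|$ and $5\cos(1/2)>4$. Hence $0\le\rho\le2$, $q$ stays positive, and $|\dot\theta_g|\le2L$. The two first-order filters now give, in turn,

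$$|\theta_g-\chi|\le2L/p_2\le0.08,\qquad |\dot\chi|\le2L,\qquad |\chi-\theta|\le0.08.$$

Thus $|\Delta|\le0.16$, and all these bounds persist.

Define $\alpha,\beta,\mu$ as in Proposition-2, with $a=L$. Let $\beta_\chi$ be the angle of the direction $\chi$ in the same frame, and put $m=\max(\beta_\chi/2,\beta/3)$. Let $J$ be the set of times at which $|\alpha|<\pi/2$ and $m>\mu$.

On $J$, the bounds above and $\alpha\le\mu$ imply $\mu<0.08$, $|\alpha|<0.16$ and $|\beta|<0.32$. The frame rotation term $-\kappa_dv\cos\beta$ is therefore nonpositive, so

$$\dot\beta_\chi\le-p_2(\beta_\chi-\mu),\qquad \dot\beta\le-p_1(\beta-\beta_\chi).$$

Whichever term attains the maximum defining $m$, we obtain $\dot m\le-\frac{25}{3}Lm$ almost everywhere on $J$. Differentiating $\sin\mu=Ld/q$ gives

$$-\dot\mu\le\frac{\rho L(\sin\beta+\sin\mu)}{\cos\mu}\le\frac{8Lm}{\cos0.08}<8.1Lm.$$

So $m-\mu$ decreases on $J$. But $0\notin J$, and $m-\mu$ vanishes at the left end of any component of $J$. Hence $J$ is empty and $\beta\le3\mu$ wherever $\beta$ is defined. The last step of Proposition-2, with $c=3$ and $v\le2q$, gives $\dot d\ge-6Ld$. ∎

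## 6. Examples

### 6.1 Exact threshold for discs and ellipses (kinematic case)

Consider the isolated ellipse $z(s)=\ell_1\cos s+i\ell_2\sin s$, with $\ell_1\ge\ell_2$. On the wall, $F=U(\ell_1+\ell_2)\cos s$. Two differentiations give

$$|F''|=U(\ell_1+\ell_2)\ell_2/|z'(s)|^3.$$

The maximum is attained at $P$, so $\lambda=L$. By Proposition-5, all aligned starts on an upstream level curve are collision-free **if and only if**

$$\frac{K_2}{K_1}\ge(3+2\sqrt2)\,\frac{U(\ell_1+\ell_2)}{\ell_2^2}. \tag{22}$$

The threshold does not depend on the launch distance. For a disc of radius $R$ it is $(6+4\sqrt2)U/R\approx11.66\,U/R$.

### 6.2 One nonconvex obstacle in two orientations (kinematic case)

For $|\tau|<1$, let the wall be the image of the unit circle under $z=\zeta+\tau/(3\zeta^3)$. Then $F=U(\zeta+1/\zeta)$. Measure the angle $s\in[0,\pi]$ on the circle from $\zeta=-1$. Using $q=2U\sin s/|z'|$ and $\kappa\,d\ell=\operatorname{Re}(1+\zeta z''/z')\,ds$ gives

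$$A_\pm(s)=4U^2\int_0^s\sin^2t\;\frac{1+2\tau\cos4t-3\tau^2}{(1-2\tau\cos4t+\tau^2)^2}\,dt. \tag{23}$$

The obstacle is nonconvex exactly when $|\tau|>1/3$. Changing the sign of $\tau$ rotates it by $45^\circ$.

At $\tau=1/3$ the integrand is nonnegative. For nearby $\tau$ it is positive on $(0,\pi/8]$, and $A_\pm$ stays positive on $[\pi/8,\pi]$ by continuity. Proposition-6(b) therefore applies for $\tau$ slightly above $1/3$. This nonconvex obstacle is avoided by every aligned start on $\Sigma$ at all large gains.

After rotation by $45^\circ$, the curvature at $P$ is negative, so $M_\pm>0$. By (19), the same obstacle is then hit at every sufficiently large gain.

### 6.3 The speed gain (dynamic case)

Start a robot with selective damping, aligned and at rest, on the upstream axis of a disc. Then $\Delta\equiv0$, and its distance to the wall satisfies

$$\ddot d+K_1\dot d+K_1q(d)=0,\qquad q(d)=Ld+O(d^2).$$

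This is Taylor's droplet equation [7]. If $K_1<4L$, the origin is a focus, so the decreasing function $d$ must cross zero. The robot collides whatever $K_2$, $K_{D1}$ and $K_{D2}$ are. The constant $5$ in Proposition-7 therefore cannot be lowered below $4$.

## 7. Conclusions

The synchronizing controller does not reproduce the planner's path, but it can inherit the planner's obstacle avoidance. For aligned starts among convex obstacles, the gain ratio $(3+2\sqrt2)L$ suffices, and no smaller universal constant does. At a simple nonconvex wall, the running integral of $q^2\kappa$ gives the leading collision flux at high gain. When the wall is strictly convex at the front stagnation point and this integral stays positive, upstream collisions disappear at a finite gain.

Three cases are not settled here: the exact threshold for convex obstacles with $\lambda<L$, the borderline walls with $M_\pm=0$ that fall outside Proposition-6(b), and the best constants for the dynamic robot.

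## References

[1] A. A. Masoud, "A harmonic potential field approach for joint planning & control of a rigid, separable nonholonomic, mobile robot," *Robotics and Autonomous Systems* 61, 2013; arXiv version, August 2016.

[2] A. De Luca and G. Oriolo, "Local incremental planning for nonholonomic mobile robots," *IEEE Int. Conf. on Robotics and Automation*, 1994.

[3] D. Panagou, "Motion planning and collision avoidance using non-gradient vector fields," arXiv:1404.5828.

[4] A. Amiri, B. Sakçak and S. M. LaValle, "Planning smooth and safe control laws for a unicycle robot among obstacles," arXiv:2604.17212.

[5] A. Tarshahani, A. İşleyen and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," arXiv:2311.12532.

[6] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker and A. D. Ames, "Model-free safety-critical control for robotic systems," arXiv:2109.09047.

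[7] G. I. Taylor, "Notes on possible equipment and technique for experiments on icing on aircraft," Aeronautical Research Committee, R&M 2024, 1940.

[8] J. F. Robinson, P. B. Warren, M. R. Turner and R. P. Sear, "Critical inertia for particle capture is determined by surface geometry at forward stagnation point," arXiv:2310.03474.

[9] D. H. Michael, "The steady motion of a sphere in a dusty gas," *Journal of Fluid Mechanics* 31, 1968.

[10] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.
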